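# The Price of Myopia in Multi-Stage Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage classifier either labels an example or pays for another measurement. The optimal decision depends on what later sensors are expected to reveal, but the usual rule is myopic: it stops once its confidence passes a threshold. We determine how much this can lose when the measurements are arbitrarily dependent. With the best threshold at each of $K$ stages, the worst-case ratio of the myopic risk to the Bayes risk is exactly $4/3$ for two stages, is below $2$ for every $K$, and equals
$$2-\frac{\sqrt3+o(1)}{\sqrt K}.$$
The same expansion holds if each stage may use an arbitrary function of its posterior. Myopic rules can always come within a factor $\alpha$ of the error and a factor $\beta$ of the cost of any system if and only if $1/\alpha+1/\beta\le1$. These results follow from an exact reduction to a game on random thresholds, which Latin hypercube sampling solves to second order. We also give a tuning algorithm whose number of candidates does not depend on $K$, and bound its generalization error.

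## 1 Introduction

Screening and diagnostic systems acquire their measurements one at a time. After each measurement, the system either commits to a label or rejects the example to the next stage, at a cost. Trapeznikov, Saligrama and Castañón (2012) showed that the optimal system compares the current posterior error with a cost-to-go that depends on everything measured so far. Their baseline is the *myopic* system, which thresholds the confidence at each stage. They show by example that it can be poor. They test it on two stages only, since it is unclear how to derive thresholds from costs and exhaustive search is impractical.

We ask how poor the myopic system can be, and how the answer depends on the number of stages. Three aspects of the setting matter.

**(A)** *Dependent Sensors:* The joint distribution is arbitrary. An early measurement may say nothing about the label and still reveal which later sensors will be useful.

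**(B)** *Accumulating Information:* Every stage sees all earlier measurements. The posterior error can rise on a particular example, but not in conditional expectation.

**(C)** *Tuned Thresholds:* The myopic system gets the true posteriors and the best thresholds for the distribution. Any remaining loss is due to the form of the rule.

Consider two stages with a uniform binary label. The first sensor reveals only whether the second will be perfect or useless, each with probability $1/2$. The second sensor costs $1/4$. The optimal system buys it only when it is perfect and has risk $3/8$. A myopic system must treat both cases alike and has risk $1/2$ whatever it does. The ratio is $4/3$.

We show that this is the worst two-stage example, and that the loss stays bounded as stages are added. Table 1 summarizes the ratios.

| Reject rule | Worst-case ratio to the Bayes risk | Theorem |
|---|---|---|
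| Threshold equal to the next cost (Chow's rule) | $K$ | 3 |
| Best deterministic thresholds given only the costs | $(1+\sqrt{4K-3})/2$ | 3 |
| Best thresholds given the distribution | $4/3$ for $K=2$; $\ 2-(\sqrt3+o(1))/\sqrt K$ | 1, 2 |
| Best function of the stage and current posterior | $2-(\sqrt3+o(1))/\sqrt K$ | 2 |

*Table 1. Upper bounds hold for any number of classes. Lower bounds use two.*

We first express the ratio, for every $K$, through a game that involves neither sensors nor costs. We then solve the game to second order. The optimal rate is attained by thresholds that are negatively correlated across stages. Finally, we turn these random thresholds into a tuning algorithm.

### 1.1 Related Work

**Reject Classifiers and Sequential Tests:** Thresholding the posterior is optimal for a single reject decision with a constant penalty (Chow, 1970). When measurements are independent given the label, the stage and the current posterior determine the optimal decision (Arrow et al., 1949). We measure what that description loses without independence.

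**Confidence-Based Cascades:** Jitkrittum et al. (2023) give a condition under which confidence-based deferral between two models is optimal, and identify ways in which it fails. Bouchard (2026) studies the cost–quality frontier of threshold cascades. Liu et al. (2026) give Bayes-consistent losses for cascades with learned routers. Yang et al. (2025) show that rules without recall have no constant-factor guarantee against an oracle that knows all future losses. In contrast, our benchmark is the best system that can be implemented, and we determine the worst-case ratio to it.

**Rent-or-Buy Problems:** The closest work is that of Ma and Tzamos (2023), which extends results on ski rental by Karlin et al. (1994) and Chawla et al. (2020). They stop a nonnegative supermartingale at unit cost per step, with competitive ratio $2$ deterministically and the tight ratio $e/(e-1)\approx1.58$ with randomization. These algorithms accumulate past values, so they are not threshold rules.

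Stopping with probability inversely proportional to the current price is a standard memoryless device (compare Raghavan and Snir, 1994). We also recall a 2-competitive rule of this kind in the work of Ma and Tzamos, so we do not claim the upper bound $2$ by itself as new. Our contributions are the matching lower bound for rules tuned to the distribution, the characterization for each $K$, the sharp second-order term and the error–cost tradeoff. In particular, $e/(e-1)$ cannot be attained from the stage and current posterior alone.

## 2 Problem Statement

Let $(\mathbf x,y)\sim\mathcal D$, with $\mathbf x=(x_1,\dots,x_K)$ and $y\in\{1,\dots,C\}$. Stage $k$ sees $\mathbf x^k=(x_1,\dots,x_k)$. There are $n=K-1\ge1$ reject decisions, and rejecting at stage $k$ costs $c_k>0$. A *problem* consists of $\mathcal D$ and these costs. The posterior error is
$$e_k=1-\max_j \mathrm P(y=j\mid \mathbf x^k).$$
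Posteriors form a martingale and the maximum is convex, so
$$\mathbf E[e_{k+1}\mid \mathbf x^k]\le e_k. \tag{1}$$

On stopping, it is best to output the most probable label. A system is therefore a stopping rule $\sigma\in\{1,\dots,K\}$, where the event $\sigma=k$ depends only on $\mathbf x^k$. Define
$$\mathrm{Err}(\sigma)=\mathbf E\,e_\sigma,\qquad \mathrm{Cost}(\sigma)=\mathbf E\sum_{k<\sigma}c_k,\qquad R(\sigma)=\mathrm{Err}(\sigma)+\mathrm{Cost}(\sigma).$$
The Bayes risk is $R^*=\min_\sigma R(\sigma)$.

The *myopic rule* $\tau_t$ with thresholds $t=(t_1,\dots,t_n)$ stops at the first $k\le n$ with $e_k\le t_k$, and at $K$ if there is none. For two classes, this thresholds the absolute log-odds. The *price of myopia* $\rho_K$ is the least constant such that
$$\inf_t R(\tau_t)\le\rho_K R^*\quad\text{for every $K$-stage problem.}$$
More generally, a *posterior-only rule* stops at the first stage $k$ whose posterior vector lies in a chosen set $B_k$.

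We also compare error and cost separately. A pair $(\alpha,\beta)$ is *achievable* with $K$ stages if, for every problem, every $\sigma$ and every $\varepsilon>0$, some random threshold vector $t$, independent of the example, satisfies
$$\mathbf E_t\,\mathrm{Err}(\tau_t)\le\alpha\,\mathrm{Err}(\sigma)+\varepsilon,\qquad \mathbf E_t\,\mathrm{Cost}(\tau_t)\le\beta\,\mathrm{Cost}(\sigma)+\varepsilon .$$

### 2.1 Bayesian Setting

In this section the posteriors are known. Fix $a>0$ and put $u(p)=p/(a+p)$. A *design* is a random vector $V\in(0,1]^n$ with $\mathrm P(V_k\le p)\le p$ for all $k$ and all $p\in[0,1]$. For $\mathbf p\in[0,1]^n$, let
$$S_k(\mathbf p)=\mathrm P(V_j>p_j\text{ for all }j\le k),\qquad S_0=1,\qquad D_k=S_{k-1}-S_k .$$
The *value* of the design is
$$\sup_{\mathbf p}\ \sum_{k=1}^n u(p_k)\,S_k(\mathbf p). \tag{2}$$
Let $W_n(a)$ be the infimum of the values of all designs.

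**Lemma 1.** *Let $V$ be a design of value $w$, independent of the example, and set*
$$t_k=c_k\,(1+a/V_k). \tag{3}$$
*For every problem and every $\sigma$,*
$$\mathbf E_V R(\tau_t)\le(1+w)\,\mathrm{Err}(\sigma)+(1+a)\,\mathrm{Cost}(\sigma).$$

*Proof.* Fix $\mathbf x$. Put $p_k=ac_k/(e_k-c_k)$ if $e_k>(1+a)c_k$, and $p_k=1$ otherwise. Then $e_k\le t_k$ exactly when $V_k\le p_k$. On average over $V$, stage $k\le n$ contributes $c_kS_k+e_kD_k$ to the loss, and stage $K$ contributes $e_KS_n$.

We bound these contributions in two ways. First, $D_k\le p_k$ gives
$$c_kS_k+e_kD_k=c_kS_{k-1}+(e_k-c_k)D_k\le(1+a)c_k.$$
Second, $c_k=u(p_k)e_k$ if $p_k<1$, and $S_k=0$ if $p_k=1$. The contribution therefore equals $z_ke_k$, where $z_k=u(p_k)S_k+D_k$ for $k\le n$ and $z_K=S_n$. Using the first bound before $\sigma$ and the second from $\sigma$ on,
$$\mathbf E_V\Big[\sum_{k<\tau_t}c_k+e_{\tau_t}\Big]\le(1+a)\sum_{k<\sigma}c_k+\sum_{k\ge\sigma}z_ke_k. \tag{4}$$

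Each $z_k\ge0$ depends only on $\mathbf x^k$, and $\sum_k z_k\le1+w$. Any such weights satisfy
$$\mathbf E\sum_{k\ge\sigma}z_ke_k\le(1+w)\,\mathrm{Err}(\sigma). \tag{5}$$
To see this, let $Z_k=1+w-\sum_{j\le k}z_j\ge0$. By (1), $z_ke_k+Z_k\mathbf E[e_{k+1}\mid\mathbf x^k]\le Z_{k-1}e_k$. Backward induction gives $\mathbf E[\sum_{j\ge k}z_je_j\mid\mathbf x^k]\le Z_{k-1}e_k$. Integrating over $\{\sigma=k\}$ and summing proves (5). Together, (4) and (5) prove the lemma. ∎

To treat posterior-only rules, define a *set design* to be a tuple of jointly measurable random sets $A_1,\dots,A_n\subseteq(0,1]$ with $\mathrm P(p\in A_k)\le p$. Its value is (2) with $S_k=\mathrm P(p_j\notin A_j\text{ for all }j\le k)$. Let $W_n'(a)$ be the infimum of these values. Taking $A_k=[V_k,1]$ shows that $W_n'\le W_n$.

**Lemma 2.** *Suppose that every binary problem with finitely many outcomes, and every $\sigma$, satisfy*
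$$\inf_tR(\tau_t)\le\alpha\,\mathrm{Err}(\sigma)+(1+a)\,\mathrm{Cost}(\sigma).$$
*Then $\alpha\ge1+W_n(a)$. If the infimum is instead over posterior-only rules, then $\alpha\ge1+W_n'(a)$.*

The proof is in Section 6.1. The two lemmas give the following characterization.

**Theorem 1.**

1. *For $a>0$, the pair $(\alpha,1+a)$ is achievable with $K$ stages if and only if $\alpha\ge1+W_n(a)$.*
2. *We have $\rho_K=1+a_n$, where $a_n$ is the unique solution of $W_n(a)=a$. In particular, $\rho_2=4/3$ and $\rho_K<2$ for every $K$.*

*Proof.* For necessity in part 1, add the two inequalities that define achievability and apply Lemma 2. For sufficiency, apply Lemma 1 with costs $\mu c_k$. For every $\mu>0$,
$$\inf_t\,[\mathrm{Err}(\tau_t)+\mu\,\mathrm{Cost}(\tau_t)]\le\alpha\,\mathrm{Err}(\sigma)+\mu(1+a)\,\mathrm{Cost}(\sigma).$$
Let $Q$ be the closed convex hull of the myopic error–cost pairs, a compact set. If $(\alpha\,\mathrm{Err}(\sigma),(1+a)\,\mathrm{Cost}(\sigma))$ lay outside $Q+\mathbb R_+^2$, a linear functional with nonnegative coefficients would strictly separate it from that set. By compactness, both coefficients could be made positive. This contradicts the last display.

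For part 2, the lemmas show that $\rho_K\le1+a$ exactly when $W_n(a)\le a$. From the form of $u$, the function $W_n(a)$ is nonincreasing and $aW_n(a)$ is nondecreasing. Hence $W_n$ is continuous. Also,
$$W_n(a)\ge W_1(a)=\max_p\frac{p(1-p)}{a+p}=\big(\sqrt{1+a}-\sqrt a\big)^2 .$$
So the fixed point exists and is unique, and $a_1=1/3$.

For independent uniform $V_k$, we have $a\,u(p_k)S_k\le p_kS_{k-1}=D_k$, with strict inequality at the first nonzero $p_k$. The sum in (2) is thus below $1/a$ at every point of a compact set on which it is continuous. Therefore
$$W_n(a)<1/a, \tag{6}$$
and $a_n<1$. ∎

### 2.2 Many Stages

We now solve the game to second order.

**Theorem 2.** *Fix $a>0$ and let $b=1+1/a$. As $n\to\infty$, both $aW_n(a)$ and $aW_n'(a)$ equal*
$$1-(1+o(1))\sqrt{6b/n}. \tag{7}$$
*Consequently:*

1. *The price of myopia is $\rho_K=2-(\sqrt3+o(1))/\sqrt K$.*
2. *The worst-case ratio of the best posterior-only rule has the same expansion.*
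3. *A pair $\alpha,\beta>1$ is achievable for every $K$ if and only if $1/\alpha+1/\beta\le1$.*
4. *If all costs must be equal, both worst-case ratios still tend to $2$.*

*Proof.* Section 6.2 proves the upper bound in (7) for $W_n$, and Section 6.3 proves the lower bound for $W_n'$. We derive the consequences here.

Fix $a\in(0,1)$. Since $W_n(a)\to1/a>a$, eventually $a<a_n<1$. Then
$$aW_n(a)\le a_nW_n(a_n)=a_n^2\le W_n(1).$$
Apply (7) and then let $a\uparrow1$. This gives $\sqrt n\,(1-a_n^2)\to\sqrt{12}$, which is part 1.

The same argument applies to the fixed point $a_n'$ of $W_n'$. By Lemma 2, the posterior-only ratio lies between $1+a_n'$ and $\rho_K$. This proves part 2.

By (6) and (7), $\sup_nW_n(a)=1/a$. Theorem 1 then gives the condition $(\alpha-1)(\beta-1)\ge1$, which is part 3.

For part 4, the problems in Section 6.1 have costs that are integer multiples of $c_1$. Replace reject $k$ by $c_k/c_1$ rejects of cost $c_1$, only the last of which yields information. Stopping inside such a run is no better than stopping at its start. So $R^*$ is unchanged. The best myopic risk is also unchanged, because the thresholds in a run can be replaced by their maximum, applied at its start. For posterior-only rules, use the union of the sets. Appending uninformative stages covers every larger $K$. ∎

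### 2.3 Thresholds Chosen from Costs Alone

The thresholds (3) do not use $\mathcal D$. Randomization therefore gives the same worst-case ratio as full knowledge of the distribution. With neither, the ratio is unbounded.

**Theorem 3.** *Among deterministic thresholds that depend only on the costs, the smallest worst-case ratio is $\kappa_K=(1+\sqrt{4K-3})/2$. It is attained by $t_k=\kappa_Kc_k$. Chow's choice $t_k=c_k$ has worst-case ratio $K$.*

*Proof.* Let $t_k=\kappa c_k$ with $\kappa\ge1$. Each stage $k<\sigma$ contributes at most $\kappa c_k$. Each stage $k\ge\sigma$ contributes at most $z_ke_k$, where $z_k=\mathbf 1[\tau_t=k]+\mathbf 1[\tau_t>k]/\kappa$. These weights sum to at most $1+n/\kappa$. By (5), the ratio is at most $\max\{\kappa,1+n/\kappa\}$. The two terms agree at $\kappa=\kappa_K$.

For the lower bound, take $c_k=\gamma^{K-k}$ with $\gamma$ small, and use the two types of problem defined in Section 6.1. If some $t_k\ge\kappa c_k$, the Type I problem at level $\kappa c_k$ has ratio at least $\kappa(1-\gamma)$. Otherwise, the Type II problem with levels $\kappa c_1,\dots,\kappa c_n$ has ratio at least $1+n/\kappa$. Take $\kappa=\kappa_K$ and let $\gamma\to0$. For Chow's choice, use the second case with $\kappa\downarrow1$. ∎

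## 3 Algorithm

A grid search over thresholds grows exponentially with $K$. Lemma 1 lets us sample candidates from (3) instead. Suppose that posterior estimates $\hat{\mathrm P}_k(j\mid\mathbf x^k)$ have already been trained. Stage $k$ uses the score $\hat e_k=1-\max_j\hat{\mathrm P}_k(j\mid\mathbf x^k)$ and, on stopping, outputs a maximizing label.

**Algorithm 1 (Sampled Thresholds)**

*Input:* the estimates, the costs, a validation sample, a number $T$, a parameter $a\le1$, and a design of value at most $a$.

1. Draw $T$ independent copies of $V$.
2. For each copy, form the thresholds $t_k=c_k(1+a/V_k)$.
3. Compute the validation risk of each resulting system.
4. Output the thresholds with the smallest validation risk.

The simplest input is $a=1$ with independent uniform $V_k$. By Theorem 1, a suitable design exists for every $a\in(\rho_K-1,1]$. For an explicit choice, let $w$ be the bound on the value of the design built in Section 6.2 at parameter $1$. At parameter $a\le1$ that design has value at most $w/a$, so we may take $a=\sqrt w=1-(\sqrt3+o(1))/\sqrt K$.

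## 4 Generalization Error

We compare the output of Algorithm 1 with the Bayes risk over all systems. Let
$$d=\mathbf E\max_{k,j}\big|\hat{\mathrm P}_k(j\mid\mathbf x^k)-\mathrm P(y=j\mid\mathbf x^k)\big|,\qquad B=1+\sum_kc_k .$$

**Theorem 4.** *Let the validation sample consist of $m$ independent draws from $\mathcal D$, independent of the estimates. Let $\varepsilon>0$, $\delta\in(0,1)$ and $T=\lceil\log(2/\delta)/\log(1+\varepsilon)\rceil$. With probability at least $1-\delta$, the output of Algorithm 1 has risk at most*
$$(1+\varepsilon)\big((1+a)R^*+3d\big)+B\sqrt{\frac{2\log(4T/\delta)}{m}} .$$

*Proof.* Let $d(\mathbf x)$ be the maximum inside the definition of $d$. The conditional error of the stage $k$ label is at most $\hat e_k+d(\mathbf x)$, and $\hat e_k\le e_k+d(\mathbf x)$.

Inequality (4) did not use (1), so it holds for the scores $\hat e_k$. Its weights again satisfy (5) with the true $e_k$. Taking $\sigma$ optimal, the mean risk of one candidate is at most
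$$(1+a)\,\mathrm{Cost}(\sigma)+(1+a)(\mathrm{Err}(\sigma)+d)+d\le(1+a)R^*+3d .$$
By Markov's inequality, all $T$ candidates exceed $1+\varepsilon$ times this bound with probability at most $(1+\varepsilon)^{-T}\le\delta/2$.

The loss lies in $[0,B]$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all $T$ validation risks are within $B\sqrt{\log(4T/\delta)/(2m)}$ of the true risks. Choosing the empirical minimizer loses at most twice this amount. ∎

## 5 Conclusion

Ignoring the cost-to-go can raise the risk by a third with two stages, and can nearly double it with many stages. With true posteriors and tuned thresholds, nothing worse can happen. Other functions of the current posterior improve neither the limit nor its second-order term.

The hard problems have small Bayes risk and widely spread costs. We have not determined the largest additive loss, or the rate of convergence to $2$ under equal costs.

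## 6 Appendix

### 6.1 Proof of Lemma 2

Take $c_k=\gamma^{K-k}$, where $1/\gamma$ is a large integer, and labels $y\in\{-1,+1\}$. We use two types of problem. The first punishes a rule for stopping, and the second for continuing.

**Type I** (stage $k\le n$, level $c_k\le\ell<1/2$). The prior probability of $y=+1$ is $\ell$. The first $k$ sensors are uninformative, and sensor $k+1$ reveals $y$. The reference rule $\sigma=k+1$ has zero error and cost at most $c_k/(1-\gamma)$. A rule that stops by stage $k$ has risk at least $\ell$. Any other rule has risk at least $c_k$.

**Type II** (levels $0<\ell_1<\dots<\ell_n<1/2$). The prior probability of $y=+1$ is $\ell_1$. Sensors $1$ and $K$ are always silent. Each other sensor either certifies that $y=-1$ or is silent. Given $y=-1$, silence lasts through stage $k$ with probability
$$\frac{\ell_1(1-\ell_k)}{\ell_k(1-\ell_1)},$$
which decreases in $k$. Silence through stage $k$ then has total probability $\ell_1/\ell_k$ and gives posterior $\ell_k$. The most probable label is always $-1$, so every rule has error $\ell_1$. The reference rule $\sigma=1$ has zero cost.

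**A finite game.** Fix an integer $M\ge2$. For $p$ in the grid $\Gamma=\{1/M,2/M,\dots,1\}$, let
$$\ell_k(p)=c_k/u(p)=c_k(1+a/p).$$
Choose $\gamma$ so small that
$$(1+aM)\gamma<\frac12,\qquad \frac{a+\gamma}{a(1-\gamma)}\le1+\frac1M .$$
The first condition puts all levels below $1/2$, and puts each stage $k$ level below each stage $k+1$ level. Consider the finite family of Type I problems $(k,\ell_k(p))$ and Type II problems $(\ell_1(p_1),\dots,\ell_n(p_n))$, with all parameters in $\Gamma$.

For a given rule, let $A_k$ be the set of $p\in\Gamma$ such that posterior $\ell_k(p)$ meets its stopping condition at stage $k$. Its risks on the two types are at least, respectively,
$$c_k\Big(1+\frac ap\,\mathbf 1[p\in A_k]\Big),\qquad \ell_1(p_1)\Big(1+\sum_ku(p_k)\,\mathbf 1[p_j\notin A_j\text{ for all }j\le k]\Big). \tag{8}$$

Any mixture of the family is itself a problem, in which the first sensor reveals the component. Its posteriors are those of the component, and a single stopping rule can follow each component's reference rule. By hypothesis, for every mixture some rule has nonpositive average excess
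$$R-\alpha\,\mathrm{Err}(\sigma)-(1+a)\,\mathrm{Cost}(\sigma).$$
Rules have only finitely many behaviours on the family. By the minimax theorem for finite games, one random rule has nonpositive expected excess on every component. By (8) and the choice of $\gamma$, it satisfies
$$\mathrm P(p\in A_k)\le p+\frac1M,\qquad \sum_ku(p_k)\,\mathrm P(p_j\notin A_j\text{ for all }j\le k)\le\alpha-1 \tag{9}$$
for all parameters in $\Gamma$.

**Removing the grid.** For $v\in[0,1]$, put $q(v)=\max\{1,\lfloor Mv\rfloor-1\}/M$, so that $|v-q(v)|\le2/M$. Define
$$\tilde A_k=\{v\in[2/M,1]:q(v)\in A_k\}\cup\{1\}.$$
By (9), this is a set design. The event that $v\notin\tilde A_k$ and $q(v)\in A_k$ requires $v<2/M$, and then has probability at most $2/M$. Since $u\le1$ and $u$ is $(1/a)$-Lipschitz, the value of $\tilde A$ is at most
$$\alpha-1+\frac{2n}{aM}+\frac{2n^2}{M}.$$
For threshold rules, $A_k$ is upward closed in $\Gamma$, so $\tilde A_k=[V_k,1]$ for a design $V$. Letting $M\to\infty$ proves both claims. ∎

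### 6.2 Proof of Theorem 2: Upper Bound

In this section and the next, $a$ is fixed and $g(p)=a\,u(p)=p/(1+p/a)$. On $[0,1]$,
$$p-p^2/a\le g(p)\le p,\qquad 0\le g'\le1,\qquad |g''|\le2/a .$$

A *block* of length $L$ is the Latin hypercube sample (McKay et al., 1979)
$$V_j=(\nu(j)-\xi_j)/L,\qquad j=1,\dots,L.$$
Here $\nu$ is a uniform permutation, the $\xi_j$ are uniform on $(0,1)$, and all are independent. Each $V_j$ is uniform.

**Lemma 3.** *For a block of length $L$, every $\theta>0$ and every $\mathbf p\in[0,1]^L$,*
$$\sum_{k=1}^L\big[(1+\theta)g(p_k)S_k-D_k\big]\le\Delta:=\frac{L\theta^3}{12b}+\frac{\theta^2}{4b}+\frac{(1+\theta)b}{L}.$$

*Proof.* **Grid points.** First suppose that $p_j=m_j/L$ with integers $m_j$. Then $V_j>p_j$ means $\nu(j)>m_j$. Fix $k$ and let $r_l=\#\{j<k:m_j\ge l\}$.

We count the permutations that survive the first $k-1$ stages by the usual argument for Ferrers boards. Place the values $l=1,\dots,L$ in order. Value $l$ has $r_l$ forbidden positions. The forbidden sets shrink as $l$ grows, so none of the $l-1$ occupied positions is among them. Hence
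$$S_{k-1}=\prod_{l=1}^L\frac{(L-l+1-r_l)_+}{L-l+1}.$$
The formula for $S_k$ has $r_l+1$ in place of $r_l$ for $l\le m_k$. If $S_k>0$, then
$$\frac{S_{k-1}}{S_k}=\prod_{l\le m_k}\Big(1+\frac1{L-l-r_l}\Big)\ge\prod_{l\le m_k}\Big(1+\frac1{L-l}+\frac{r_l}{L^2}\Big)\ge\frac1{1-p_k}+\frac1{L^2}\sum_{l\le m_k}r_l .$$
Now $\sum_{l\le m_k}r_l=L\sum_{j<k}\min(p_j,p_k)$, and
$$\frac p{1-p}=g(p)\Big(1+\frac{bp}{1-p}\Big)\ge g(p)(1+bp).$$
It follows that
$$(1+\theta)g(p_k)S_k-D_k\le S_kU_k,\qquad U_k=g(p_k)(\theta-bp_k)-\frac1L\sum_{j<k}\min(p_j,p_k).$$
This inequality also holds when $S_k=0$.

Sort $p_1,\dots,p_k$ as $q_1\ge\dots\ge q_k$. The sum of their pairwise minima is $\sum_i(i-1)q_i$. Using $0\le g(q)\le q$,
$$\sum_{j\le k}U_j\le\sum_{i\le k}g(q_i)\Big(\theta-\frac{i-1}L-bq_i\Big)\le\frac1{4b}\sum_{i\ge1}\Big(\theta-\frac{i-1}L\Big)_+^2\le\frac{\theta^2+L\theta^3/3}{4b}.$$
Since $1\ge S_1\ge\dots\ge S_L\ge0$, summation by parts gives the same bound for $\sum_kS_kU_k$.

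**Other points.** Put $\tilde p_j=\lfloor Lp_j+\xi_j\rfloor/L$. These are independent unbiased roundings to the grid, and $S_k(\mathbf p)=\mathbf E\,S_k(\tilde{\mathbf p})$. It remains to replace $g(p_k)$ by $g(\tilde p_k)$.

Condition on $\tilde p_1,\dots,\tilde p_{k-1}$. Let $p^-\le p_k\le p^+$ be the neighbouring grid points, and let $s^-,s^+$ be the corresponding values of $S_k$. Then $0\le s^--s^+\le1/L$. The conditional mean of $(g(p_k)-g(\tilde p_k))S_k(\tilde{\mathbf p})$ is
$$s^+\big(g(p_k)-\mathbf E\,g(\tilde p_k)\big)+\mathrm P(\tilde p_k=p^-)\big(g(p_k)-g(p^-)\big)(s^--s^+)\le\frac1{4aL^2}+\frac1{L^2}\le\frac b{L^2}.$$
Multiplying by $1+\theta$ and summing over $k$ gives the last term of $\Delta$. ∎

**Joining blocks.** Suppose that $a$ times the value of some design is at most $1/(1+\theta)$. Place an independent block of length $L=\lceil\theta^{-7/4}\rceil$ in front of it. Since $S_L=1-\sum_{k\le L}D_k$, Lemma 3 bounds $a$ times the new value by
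$$\sup_{\mathbf p}\Big[\sum_{k\le L}g(p_k)S_k+\frac{S_L}{1+\theta}\Big]\le\frac{1+\Delta}{1+\theta}=\frac1{1+\theta'},\qquad\theta'=\frac{\theta-\Delta}{1+\Delta}.$$
As $\theta\to0$, we have $\Delta\sim L\theta^3/(12b)=o(\theta)$ and $\theta-\theta'\sim\Delta$. Therefore
$$(\theta')^{-2}-\theta^{-2}\sim\frac{2\Delta}{\theta^3}\sim\frac L{6b}. \tag{10}$$

Start from the empty design, which has value $0$. Choose $\theta_0$ so small that $0<\theta'<\theta$ for all $\theta\le\theta_0$, and iterate. Because $\Delta\ge\theta^2/(4b)$, the sequence $\theta_i$ decreases to $0$. If $n_i$ is the length after $i$ blocks, summing (10) gives $\theta_i^{-2}\sim n_i/(6b)$. In particular, $n_{i+1}-n_i=O(n_i^{7/8})$.

Deleting final coordinates cannot increase the value of a design. For all $n$, we therefore obtain
$$aW_n(a)\le1-(1-o(1))\sqrt{6b/n}.\qquad∎$$

### 6.3 Proof of Theorem 2: Lower Bound

Fix $\eta>0$, and let $A$ be any set design. All estimates below are uniform in $A$, and $n$ is large in terms of $a$ and $\eta$. We bound the supremum in (2) from below by an average over $\mathbf p$.

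**A random input.** Put $N=n-\lceil\sqrt n\rceil$. For $k\le N$, let
$$\lambda_k=\sqrt{\frac{6b}{n-k}},\qquad p_k=\frac{(\lambda_k-\zeta_k)_+}{2b},$$
where the $\zeta_k$ are independent uniform variables on $[0,1]$, independent of $A$. Put $p_k=0$ for $k>N$, and write $\lambda=\lambda_N=O(n^{-1/4})$. If $p_k'$ is an independent copy of $p_k$, then
$$\mathbf E\,p_k=\frac{\lambda_k^2}{4b},\qquad \mathbf E\,p_k^2=\frac{\lambda_k^3}{12b^2},\qquad \mathbf E\min(p_k,p_k')=\frac{\lambda_k^3}{6b}.$$

Define the constants $h_k=\mathbf E\,g(p_k)$ and the random variables
$$G_k=\mathrm P(p_k\in A_k\mid A),\qquad H_k=\mathbf E\big[g(p_k)\mathbf 1[p_k\in A_k]\mid A\big],\qquad P_k=\prod_{j\le k}(1-G_j).$$
By independence of the $p_k$, the value of $A$, multiplied by $a$, is at least
$$\Phi=\mathbf E\sum_{k\le N}P_{k-1}(h_k-H_k). \tag{11}$$

We have $H_k\le\lambda G_k$, and $G_k\le\lambda$ because $0\notin A_k$. The constraint $\mathrm P(p\in A_k)\le p$ gives
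$$\mathbf E\,G_k\le\mathbf E\,p_k,\qquad \mathbf E\,G_k^2\le\mathbf E\min(p_k,p_k'),\qquad \mathbf E\,H_k\le\mathbf E\,p_k^2 .$$
Set
$$\mu_k=\frac{\lambda_k^2}{4b}+\frac{\lambda_k^3}{12b(1-\lambda)},\qquad \pi_k=\exp\Big(-\sum_{j\le k}\mu_j\Big).$$
Since $-\log(1-G)\le G+G^2/(2(1-\lambda))$ for $0\le G\le\lambda$, we get $\mathbf E\log P_k\ge\log\pi_k$. For large $n$, we also have $\mu_k/2\le h_k\le\mu_k\le\eta/4$ and
$$\mu_k-h_k+\mathbf E\,H_k\le\frac{\lambda_k^3}{12b(1-\lambda)}+b\,\mathbf E\,p_k^2\le\frac{\lambda_k^3}{6b(1-\lambda)}. \tag{12}$$

**First Term.** Let $\varphi(z)=z-1-\log z\ge0$, and put
$$J=\sum_{k\le N}h_k\pi_{k-1}\,\varphi(P_{k-1}/\pi_{k-1}).$$
The identity $z=1+\log z+\varphi(z)$ gives
$$\mathbf E\sum_{k\le N}h_kP_{k-1}\ge\sum_{k\le N}h_k\pi_{k-1}+\mathbf E\,J. \tag{13}$$

**Second Term.** The design may correlate $H_k$ with $P_{k-1}$. We show that $J$ absorbs the effect: for every realization of $A$,
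$$\sum_{k\le N}P_{k-1}H_k\le e^\eta\sum_{k\le N}\pi_{k-1}H_k+J. \tag{14}$$
Let $m\le N$ be the first index with $P_{m-1}>e^\eta\pi_{m-1}$. If there is none, (14) is immediate. Otherwise, the first sum on the right covers the terms with $k<m$, and the remaining terms satisfy
$$\sum_{k=m}^NP_{k-1}H_k\le\lambda\sum_{k=m}^N(P_{k-1}-P_k)\le\lambda P_{m-1}.$$
It suffices to show that $J\ge\lambda P_{m-1}$.

Let $i$ be the first index with $\pi_{i-1}\le e^{-\eta/2}P_{m-1}$. Then $2\le i\le m$. Minimality of $i$ and $\mu_{i-1}\le\eta/4$ give $\pi_{i-1}\ge e^{-3\eta/4}P_{m-1}$. For $i\le k\le m$, monotonicity gives $P_{k-1}/\pi_{k-1}\ge e^{\eta/2}$. Since $\mu_k\pi_{k-1}\ge\pi_{k-1}-\pi_k$,
$$J\ge\tfrac12\varphi(e^{\eta/2})(\pi_{i-1}-\pi_m)\ge\tfrac12\varphi(e^{\eta/2})\big(e^{-3\eta/4}-e^{-\eta}\big)P_{m-1}.$$
The coefficient is positive and depends only on $\eta$, so it exceeds $\lambda$ for large $n$. This proves (14).

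**Combining the Terms.** By (11), (13) and (14), and then by $\mu_k\ge h_k$ and (12),
$$\Phi\ge\sum_{k\le N}\pi_{k-1}\big(h_k-e^\eta\,\mathbf E\,H_k\big)\ge1-\pi_N-\frac{e^\eta}{6b(1-\lambda)}\sum_{k\le N}\pi_{k-1}\lambda_k^3 .$$
Moreover,
$$\mu_j\ge\frac3{2(n-j)}\ge\frac32\log\frac{n-j+1}{n-j},\qquad\text{so}\qquad\pi_k\le\Big(\frac{n-k}n\Big)^{3/2}.$$
Hence $\pi_N=O(n^{-3/4})$, and $\pi_{k-1}\lambda_k^3\le(1+o(1))(6b/n)^{3/2}$ uniformly for $k\le N$. It follows that
$$aW_n'(a)\ge1-(e^\eta+o(1))\sqrt{6b/n}.$$
Letting $\eta\downarrow0$ completes the proof of (7). ∎
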